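\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bfseries A Threshold for Within-Stratum Balance in Multi-Arm Trials under Marginal Randomization Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimization assigns treatments from the marginal imbalances alone. The imbalances within the joint strata keep growing, and they add a design term to the variance of unstratified estimators such as the Kaplan--Meier restricted mean survival time. Zhai and Hu (2026) proved that this term is nondegenerate for a broad class of marginal procedures. We ask how small the best marginal procedure can make it, and find that the answer depends on the number of arms. Consider $K+1$ arms and $J$ equally likely strata, formed from a bounded number of factors of which the largest has $L$ levels, and put $\kappa=(K+1)L/J$. As $\kappa\to0$, the largest removable fraction of the within-stratum imbalance variance lies between constant multiples of $\kappa$ and $\kappa\log(1/\kappa)$. When $\kappa\geq6$, all of it can be removed: a rule that remembers only the margins keeps every within-stratum imbalance bounded in probability. The upper bound follows from a finite-sample inequality, by which any procedure with $b$ bits of memory balances the equivalent of $O(b)$ strata. For two binary factors, an explicit marginal rule eliminates the design term with any number of arms.
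\end{abstract}

\section{Introduction}

Trials with several prognostic factors are often randomized by minimization \citep{taves,ps}. The method records the treatment imbalance at each level of each factor and keeps no record of the joint strata. Under the variance measure of imbalance, the margins stay bounded in probability while the within-stratum imbalances grow like $\sqrt N$ \citep{hz,hyz}. Their limiting covariance $\bm\Omega_D$ enters the variance of unstratified treatment comparisons.

Quantitative information on $\bm\Omega_D$ is available for particular rules. For Pocock--Simon minimization, \citet{zhao} gave a consistent estimator and found by simulation that some directions can be more variable than under simple randomization. \citet{kuz} proposed an explicit form, supported by simulation. \citet{zhang} and \citet{tao} constructed two-arm rules that remove the additive part of the imbalance and leave the interactions exactly as variable as under simple randomization.

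In their study of the restricted mean survival time (RMST) in multi-arm trials, \citet{zh} treated a whole class of rules, with assignment probabilities that are arbitrary functions of the marginal imbalances. Their Proposition~2 shows, under positivity and recurrence conditions, that $\bm\Omega_D$ is positive definite on the interactions. It does not bound the eigenvalues. In their four-arm example the positive eigenvalue is about $0.0646$, against $0.0625$ under simple randomization. One may therefore suspect that a rule which remembers only the margins can do little about the interactions. We know of no work that examines this suspicion by optimizing over the class.

This article does so, with two main findings.
\begin{itemize}
\item[] First, the suspicion is correct when there are many strata and few arms. We prove that the total relative variance reduction of any sequential procedure is bounded by the entropy of its memory (Theorem~\ref{thm:memory}). If $\kappa=(K+1)L/J$ tends to zero with a bounded number of factors, no marginal procedure removes more than a vanishing fraction of the average RMST design term (Corollary~\ref{cor:rmst}).
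\item[] Second, the suspicion is false once $\kappa$ exceeds a constant. Treatments can then be assigned so that the margins determine the entire table of within-stratum imbalances, and the design term disappears (Theorem~\ref{thm:code}). The two results locate the critical number of arms up to a constant factor (Corollary~\ref{cor:threshold}). With two binary factors, as in the example of \citet{zh}, a simple rule works for every number of arms, and the eigenvalue can be made arbitrarily small under all of their conditions (Theorem~\ref{thm:binary}).
\end{itemize}

The closest results to Theorem~\ref{thm:memory} that we know are the memory tradeoffs for balls-and-bins allocation of \citet{alon} and \citet{bm}. They concern collisions and maximal loads when the numbers of balls and bins are comparable. Our inequality concerns signed imbalances, in which later assignments can cancel earlier ones, and it holds at every sample size.

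Section~\ref{sec:frame} fixes the notation, Section~\ref{sec:main} states the general results, and Section~\ref{sec:binary} treats two binary factors. Limitations are discussed in Section~\ref{sec:disc}. All proofs appear in the Supplementary Material that follows the references.

\section{Framework}\label{sec:frame}

\subsection{Arms, strata, and imbalances}

The arms $0,\ldots,K$, $K\geq1$, have equal target proportions $\pi=1/(K+1)$. Write $\bm\pi=(\pi,\ldots,\pi)^T$, let $\bm e_a$ be a coordinate vector, and put $v=\|\bm e_a-\bm\pi\|^2=K/(K+1)$. There are $R\geq2$ factors with $L=L_1\geq\cdots\geq L_R\geq2$ levels. The set $\mathcal S$ of strata $s=(s_1,\ldots,s_R)$ has $J=\prod_rL_r$ elements. The strata $Z_1,Z_2,\ldots$ of the subjects are independent, with $\Pp(Z_i=s)=p_s>0$, and subject $i$ receives arm $A_i$. The within-stratum and marginal imbalances are the vectors
\[
\bm D_n(s)=\sum_{i=1}^n\ind(Z_i=s)(\bm e_{A_i}-\bm\pi),
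\qquad
\bm D_n^{(r)}(l)=\sum_{s:\,s_r=l}\bm D_n(s).
\]
We stack the former in $\bm D_n$ and the latter in $\bm M_n$. A subject of stratum $s$ in arm $a$ changes $\bm D_n$ by a vector denoted $\bm g(s,a)$.

\subsection{Randomization procedures}

\begin{definition}[Memory]\label{def:memory}
A procedure has \emph{memory} $(W_n)$ if $W_0$ is constant, each $W_n$ has finitely many values, and the following holds for $\F_n=\sigma(Z_i,A_i,W_i:i\leq n)$. The stratum $Z_n$ is independent of $\F_{n-1}$, and the law of $(A_n,W_n)$ given $\F_{n-1}$ and $Z_n$ depends only on $(n,Z_n,W_{n-1})$.
\end{definition}

\begin{definition}[Marginal procedures]
A procedure is \emph{marginal} if it has memory $\bm M_n$ and assigns subject $n$ to arm $a$ with probability $\chi_a(Z_n,\bm M_{n-1})$, for fixed functions $\chi_a\geq0$. Let $\varrho=\min\{n\geq1:\bm M_n=\bm0\}$ and $\bm\zeta=\bm D_\varrho$. The procedure is \emph{regular} if
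\begin{enumerate}[label=(\roman*),nosep]
\item $\chi_a\geq\delta$ for some $\delta>0$;
\item $\E(\varrho^2)<\infty$;
\item $N^{-1/2}\bm D_N$ converges in law to $\mathcal N(\bm0,\bm\Omega_D)$ and is asymptotically independent of the standardized stratum counts.
\end{enumerate}
\end{definition}

These are the design conditions of \citet[Proposition~2]{zh}. That proposition and its proof show that a regular procedure has
\begin{equation}\label{eq:renewal}
\E(\bm\zeta)=\bm0,\qquad \bm\Omega_D=\E(\bm\zeta\bm\zeta^T)/\E(\varrho),
\end{equation}
and that the range of $\bm\Omega_D$ consists of all imbalance tables with zero margins. At the other extreme, we call a procedure \emph{strongly balancing} if $\sup_N\E\exp(c\|\bm D_N\|)<\infty$ for some $c>0$. In that case $\bm\Omega_D=\bm0$.

\subsection{The design term and the number of balanced strata}

Let $\widehat\mu_a(\tau)$ be the Kaplan--Meier estimator of the RMST of arm $a$ up to time $\tau$, and let $\bm m_a\in\mathbb R^J$ list the stratum means of its influence function. Under independent censoring, positivity, and condition (iii), Theorem~2 of \citet{zh} shows that the asymptotic variance of $\sqrt N\widehat\mu_a(\tau)$ exceeds its value under stratified blocks by the \emph{design term}
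\[
\Delta_a=\pi^{-2}\,\bm m_a^T\bm\Omega_{D,aa}\bm m_a .
\]
Here $\bm\Omega_{D,aa}$ is the block of $\bm\Omega_D$ for arm $a$. Under simple randomization it equals $\pi(1-\pi)\operatorname{diag}(\bm p)$, and we write $\Delta_a^{\mathrm{SR}}$ for the resulting term.

To compare procedures without specifying an outcome model, define
\[
\rho_N(s)=\frac{\tr\Var\{\bm D_N(s)\}}{Np_sv},
\qquad
\mathcal B_N=\sum_{s\in\mathcal S}\{1-\rho_N(s)\}_+ .
\]
Simple randomization has $\rho_N\equiv1$ and $\mathcal B_N=0$, whereas strong balance gives $\mathcal B_N\to J$. We regard $\mathcal B_N$ as the effective number of balanced strata. For the rule of \citet{tao}, the corresponding quantity computed from $\bm\Omega_D$ is $1+\sum_r(L_r-1)$, the dimension of the additive functions.

\section{Attainable Balance under Marginal Procedures}\label{sec:main}

\subsection{A Bound in Terms of Memory}

Let $\mathsf H(\cdot\mid\cdot)$ denote conditional Shannon entropy in natural units.

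\begin{theorem}[Balance requires memory]\label{thm:memory}
There is an absolute constant $C$ with the following property. Let $t=\lceil1/\min_sp_s\rceil$. For every procedure with memory $(W_n)$ and every $N$,
\begin{equation}\label{eq:memory}
\mathcal B_N\leq C(1+H),\qquad H=\max_{n\leq N}\mathsf H(W_n\mid\F_{(n-t)_+}).
\end{equation}
For every marginal procedure,
\begin{equation}\label{eq:entropy}
H\leq R(K+1)L\,\log\Bigl\{e+\frac{et}{(K+1)L}\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}[Scope and sharpness]
No positivity, symmetry, or recurrence is assumed. The bound \eqref{eq:entropy} also holds for rules that use the subject index and the raw marginal counts. A memory of $b$ bits has $H\leq b\log2$. With two arms, $b$ bits suffice to alternate treatments in $b$ chosen strata, so \eqref{eq:memory} is sharp apart from the constant.
\end{remark}

\subsection{Strong Balance from the Margins of One Factor}

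Many tables share the same margins, but a procedure has some control over which of them occur. With enough arms it can keep $\bm D_n$ in a set on which the margins determine the table.

\begin{theorem}[Balancing joint strata from margins]\label{thm:code}
Let $q=\min\{J/L,\ \max(1,\lfloor(K-3)/4\rfloor)\}$. For every $\bm p$ there is a marginal procedure, which consults only the margins of the first factor, such that $\mathcal B_N\to qL$. If
\[
K+1\geq4J/L+4,
\]
this procedure is strongly balancing and $\varrho$ has an exponential moment. The design term then vanishes for every survival model.
\end{theorem}

If the first factor is study site, $J/L$ is the number of strata per site. The required number of arms therefore does not depend on the number of sites.

\begin{remark}[Positivity]
The procedure depends on $\bm p$ and makes deterministic assignments, so it violates (i). At a fixed $N$, however, $\mathcal B_N$ is continuous in the assignment probabilities. Requiring (i) therefore does not change the supremum of $\mathcal B_N$ over marginal procedures at any sample size.
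\end{remark}

\subsection{When Is the Design Term Unavoidable?}

Put $\kappa=(K+1)L/J$ and $\gamma=2CR\kappa\log(e+e/\kappa)$.

\begin{corollary}[Threshold in the number of arms]\label{cor:threshold}
Suppose $p_s\equiv1/J$, and let $\beta$ be the supremum of $\limsup_N\mathcal B_N/J$ over all marginal procedures. Then
\[
\min(1,\kappa/11)\leq\beta\leq\gamma .
\]
A strongly balancing marginal procedure exists if $\kappa\geq6$. None exists if $\kappa\leq c/(R\log R)$, where $c>0$ is an absolute constant.
\end{corollary}

For a bounded number of factors, the critical number of arms is thus of exact order $J/L$. Below the threshold, the bound carries over to the RMST.

\begin{corollary}[An unavoidable RMST design term]\label{cor:rmst}
Suppose $p_s\equiv1/J$, there is no treatment effect, and nobody is censored before $\tau$. Fix two continuous event-time laws with different RMSTs and positive mass beyond $\tau$, and consider the $2^J$ models that give each stratum one of them. For every regular marginal procedure, the inequality
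\[
\sum_{a=0}^K\Delta_a\geq(1-\gamma)\sum_{a=0}^K\Delta_a^{\mathrm{SR}}
\]
holds after both sides are averaged over these models. It therefore holds in at least one model with $\sum_a\Delta_a^{\mathrm{SR}}>0$.
\end{corollary}

One property of stratified blocks remains out of reach for every number of arms.

\begin{proposition}[No deterministic bound]\label{prop:unbounded}
Under any marginal procedure, $\Pp(\sup_n\|\bm D_n\|>x)>0$ for every $x$.
\end{proposition}

\section{An Explicit Procedure for Two Binary Factors}\label{sec:binary}

Let $\mathcal S=\{0,1\}^2$ and $u(s)=(-1)^{s_1+s_2}$. Dropping the time index, write $I_a=\sum_su(s)D_a(s)$ for the interaction imbalance of arm $a$. The remaining part of the table is a function of the margins:
\[
\widetilde D_a(s)=D_a(s)-\tfrac14u(s)I_a
=\tfrac12D_a^{(1)}(s_1)+\tfrac12D_a^{(2)}(s_2)-\tfrac14\{D_a^{(1)}(0)+D_a^{(1)}(1)\}.
\]
The margins also carry arithmetic information about $I_a$. Differences between arms are integers, and $u(s)=1-2s_1-2s_2+4s_1s_2$. Hence
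\[
I_a-I_0\equiv G_a-G_0\pmod4,
\qquad G_a=D_a^{(1)}(0)-D_a^{(1)}(1)-2D_a^{(2)}(1).
\]
Call the margins \emph{level} if these $K+1$ residues are all equal. Call them \emph{split} if the residues take exactly two values, $c$ and $c+1$ modulo $4$. The corresponding arms are then \emph{lower} and \emph{upper}.

\begin{definition}[Residue procedure]
The rule $\chi^0$ assigns a subject of stratum $s$ as follows.
\begin{enumerate}[label=(\alph*),nosep]
\item If the margins are level, choose arm $a$ with probability $\pi\{1-\widetilde D_a(s)/(1+\|\widetilde{\bm D}\|_\infty)\}$.
\item If they are split, choose uniformly among the lower arms when $u(s)=1$ and among the upper arms when $u(s)=-1$.
\item Otherwise choose uniformly among all arms.
\end{enumerate}
For $\varepsilon>0$, let $\chi_a^\varepsilon=(1-\varepsilon)\chi_a^0+\varepsilon\pi$.
\end{definition}

These rules are marginal, treat the arms symmetrically, and do not involve $\bm p$.

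\begin{theorem}[Removing the design term with two binary factors]\label{thm:binary}
For every $K\geq1$ and every $\bm p$, the procedure $\chi^0$ is strongly balancing. For all sufficiently small $\varepsilon>0$, the procedure $\chi^\varepsilon$ is regular, and $\tr\bm\Omega_D=O(\sqrt\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}

In the setting simulated by \citet{zh}, the eigenvalues in their Proposition~2 therefore have infimum zero, even among label-symmetric procedures. The closeness of $0.0646$ to $0.0625$ is a feature of the particular rule.

\section{Discussion}\label{sec:disc}

The margins of a trial hold on the order of $(K+1)L$ numbers. Up to a logarithm, this is also the number of strata that a marginal procedure can balance. When there are many more strata, no choice of imbalance measure, weights, or coin removes an appreciable share of the average design term. One must then record more, as in the design of \citet{hh}, or adjust in the analysis, as \citet{zh} recommend.

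Our proof gives a large constant $C$, so Theorem~\ref{thm:memory} describes orders of magnitude and is not a numerical bound for a small trial. The procedure of Theorem~\ref{thm:code} is not proposed for clinical use. It is predictable, its imbalances may be large although tight, and it need not balance the other factors when $q<J/L$. We have shown that regular procedures can have arbitrarily small $\bm\Omega_D$ only for two binary factors. We have not determined whether the logarithm in Corollary~\ref{cor:threshold} is necessary, or the exact dependence on $R$.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Two auxiliary lemmas}

The first lemma is a martingale bound of the type introduced by \citet{hr}. Its covering step follows an idea used by \citet{bvy}.

\begin{lemma}[Counting steep intervals]\label{lem:steep}
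Let $\xi_1,\ldots,\xi_N$ be square-integrable martingale differences in a Euclidean space. There is an absolute constant $C_0$ such that, for every $x>0$,
\[
\sum_I\Pp\Bigl(\Bigl\|\sum_{k\in I}\xi_k\Bigr\|\geq x|I|\Bigr)\leq\frac{C_0}{x^2}\sum_{k=1}^N\E\|\xi_k\|^2,
\]
where $I$ ranges over the nonempty intervals of $\{1,\ldots,N\}$.
\end{lemma}

\begin{proof}
Put $w_k=\E(\|\xi_k\|^2\mid\F_{k-1})$ and $V(I)=\sum_{k\in I}(\|\xi_k\|^2+w_k)$. We first show that
\begin{equation}\label{eq:tail}
\Pp\Bigl(\Bigl\|\sum_{k\in I}\xi_k\Bigr\|\geq y\Bigr)\leq C_1\E\min\{1,V(I)^2/y^4\}
\end{equation}
for an absolute constant $C_1$. By scaling, take $y=1$. With all indices restricted to $I$, let $\iota_k$ indicate the predictable event $\sum_{l\leq k}w_l+\sum_{l<k}\|\xi_l\|^2\leq1/2$, and set
\[
\xi_k'=\iota_k\bigl[\xi_k\ind(\|\xi_k\|\leq1)-\E\{\xi_k\ind(\|\xi_k\|\leq1)\mid\F_{k-1}\}\bigr].
\]
The conditional mean here equals $-\E\{\xi_k\ind(\|\xi_k\|>1)\mid\F_{k-1}\}$ and has norm at most $\min(w_k,\sqrt{w_k})$. On $\{V(I)\leq1/2\}$, therefore, $\|\sum\xi_k-\sum\xi_k'\|\leq1/2$. Moreover, $\sum\|\xi_k'\|^2\leq2\min\{V(I),3/2\}$ always. The Hilbert-space inequality $\E\|\sum\xi_k'\|^4\leq3^4\,\E(\sum\|\xi_k'\|^2)^2$ of \citet{burk} now bounds the left side of \eqref{eq:tail} by
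\[
\Pp\{V(I)>1/2\}+2^4\cdot3^4\cdot4\,\E[\min\{V(I),3/2\}^2],
\]
which proves \eqref{eq:tail}.

Write $V=V(\{1,\ldots,N\})$ and fix $z>0$. Among the intervals with $V(I)\geq z|I|^2$, select disjoint ones greedily in order of decreasing length. Every such interval meets a selected interval $I'$ that is at least as long, and at most $2|I'|^2\leq2V(I')/z$ intervals do so for a given $I'$. Thus there are at most $2V/z$ of them. It follows that
\[
\sum_I\min\Bigl\{1,\frac{V(I)^2}{x^4|I|^4}\Bigr\}
=\int_0^12z\,\#\{I:V(I)\geq zx^2|I|^2\}\,dz\leq\frac{4V}{x^2}.
\]
Taking expectations and using \eqref{eq:tail} gives the claim with $C_0=8C_1$.
\end{proof}

The second lemma is a standard drift argument; see \citet{hajek} and the return-time lemma of \citet{zh}.

\begin{lemma}[Return times]\label{lem:drift}
Let $Y_k$ take values in a subset, containing $0$, of a lattice in a Euclidean space. Let step $k$ have duration $\ell_k\geq1$, and let the law of $(Y_k,\ell_k)$ given the past depend only on $Y_{k-1}$. Suppose that, for some $c>0$ and every state $y$,
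\begin{enumerate}[label=(\alph*),nosep]
\item $\E_ye^{c\ell_1}\leq1/c$ and $\|Y_1-y\|\leq\ell_1/c$;
\item $\langle y,\E_yY_1-y\rangle\leq-c\|y\|$ if $\|y\|\geq1/c$;
\item some path of positive length and positive probability leads from $y$ to $0$.
\end{enumerate}
Then the duration of an excursion from $0$ has an exponential moment. The bound is uniform over chains that share $c$ and, for each $y$, a path in (c) with a common lower bound on its probability.
\end{lemma}

\begin{proof}
Since $\|y+d\|\leq\|y\|+(\langle y,d\rangle+\|d\|^2/2)/\|y\|$, there are $c'>0$ and a ball about $0$ outside which $\E_y(\|Y_1\|-\|y\|+c'\ell_1)\leq-c'$. By (a) and a second-order expansion, for small $\lambda>0$ the process $\exp\{\lambda(\|Y_k\|+c'\sum_{i\leq k}\ell_i)\}$ is a supermartingale until the ball is hit. The duration $T$ until then satisfies $\E_ye^{\lambda c'T}\leq e^{\lambda\|y\|}$.

The ball contains finitely many states. By (c), there are $m$ and $\eta>0$ such that, from each of them, one of the next $m$ steps ends at $0$ with probability at least $\eta$. An \emph{attempt} consists of $m$ steps followed by the wait to hit the ball, and it fails if these steps avoid $0$. Its duration $T'$ has a bounded exponential moment, by (a) and the preceding bound. The Cauchy--Schwarz inequality gives $\E(e^{\lambda'T'};\text{failure})\leq1-\eta/3$ for small $\lambda'>0$. Summing a geometric series over the attempts completes the proof.
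\end{proof}

\section{Proof of Theorem~\ref{thm:memory}}

A procedure can offset an assignment only when the same stratum appears again. Until then its memory must record a pending correction, and this record is informative about which stratum arrived. We measure that information by a sum of conditional mutual informations, as \citet{bgw} do for streaming algorithms.

\medskip
\noindent\textit{Step 1: a variance identity.}
Fix $s$ and write $p=p_s$. For $n\leq N$, let
\[
g_n=\bm D_n(s)-\bm D_{n-1}(s),\qquad b_n=\E(g_n\mid\F_{n-1}),\qquad h_n=\E\{\bm D_N(s)-\bm D_n(s)\mid\F_n\}.
\]
Then $\|g_n\|^2=v\ind(Z_n=s)$, $\|b_n\|\leq p$, and $\|h_n\|\leq p(N-n)$. By Definition~\ref{def:memory}, $h_n$ is a function of $W_n$. The variables $\xi_n=h_n-h_{n-1}+b_n$ are martingale differences, and the martingale $\bm D_n(s)+h_n$ has increments $g_n-b_n+\xi_n$. With $\Xi_s=\sum_n\E\|\xi_n\|^2$, we obtain
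\begin{align}
\tr\Var\{\bm D_N(s)\}
&=Npv-\sum_n\E\|b_n\|^2+2\sum_n\E\langle g_n,\xi_n\rangle+\Xi_s\notag\\
&\geq Npv-Np^2-2\sum_i\E\{\ind(Z_i=s)\|\xi_i\|\}+\Xi_s.\label{eq:identity}
\end{align}

\noindent\textit{Step 2: pending corrections persist.}
Let $\Lambda>1$ be a constant chosen below. For $1\leq i\leq j\leq N$ with $j-i<t$, define
\[
E_{ij}(s)=\{\|h_j-h_{i-1}\|>\Lambda p(j-i+1)\},
\qquad T_s=\sum_{i,j}\Pp\{Z_i=s,\ E_{ij}(s)\}.
\]
All sums over $(i,j)$ have this range. Let $\nu_i$ count the $j$ for which $E_{ij}(s)$ occurs. Let $\sigma=\sigma_i$ be the first $j\geq i$ at which one of the following holds: $E_{ij}(s)$ fails; $j>i$ and $Z_j=s$; or $j=i+t-1$. The event $E_{iN}(s)$ fails whenever it is defined, so $\sigma\leq N$. Also $\sigma-i\leq\nu_i$.

Given $\F_i$, the second stopping condition holds at $\sigma$ with probability $p\,\E(\sigma-i\mid\F_i)$. If $E_{i\sigma}(s)$ occurs and the second condition does not hold, then $\nu_i=t\geq1/p$. Therefore
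\[
\Pp\{E_{i\sigma}(s)\mid\F_i\}\leq2p\,\E(\nu_i\mid\F_i).
\]
Put $x_i=\|\sum_{j=i}^\sigma\xi_j\|$. If $E_{i\sigma}(s)$ fails, then $x_i\leq(\Lambda+1)p(\nu_i+1)$. Otherwise we use $x_i\leq2+x_i^2/8$. Optional stopping gives
\[
\|\xi_i\|\leq\E(x_i\mid\F_i)
\leq(\Lambda+1)p+(\Lambda+5)p\,\E(\nu_i\mid\F_i)+\frac18\E\Bigl(\sum_{j=i}^{\sigma}\|\xi_j\|^2\Bigm|\F_i\Bigr).
\]
Each index belongs to at most two of the intervals $[i,\sigma_i]$ with $Z_i=s$. Summing over these $i$ yields
\[
\sum_i\E\{\ind(Z_i=s)\|\xi_i\|\}\leq(\Lambda+1)Np^2+(\Lambda+5)pT_s+\Xi_s/4 .
\]
Substitute this in \eqref{eq:identity} and divide by $p$:
\begin{equation}\label{eq:stratum}
Nv\{1-\rho_N(s)\}\leq(2\Lambda+3)Np_s+2(\Lambda+5)T_s-\frac{\Xi_s}{2p_s}.
\end{equation}

\noindent\textit{Step 3: information.}
Let $\mathcal S'=\{s:\rho_N(s)<1\}$. For probability laws $P,P'$ and an event $E$, the variational inequality for relative entropy gives
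\[
P(E)\leq\mathrm{KL}(P\,\|\,P')+\log\E_{P'}e^{\ind_E}\leq\mathrm{KL}(P\,\|\,P')+2P'(E).
\]
Given $\F_{i-1}$, each event $E_{ij}(s)$ is determined by $W_j$. Take $P$ to be the conditional law of $(Z_i,W_j)$ and $P'$ the product of its marginals. After averaging, the relative entropy is the conditional mutual information of $Z_i$ and $W_j$, so
\[
\sum_{s\in\mathcal S'}\Pp\{Z_i=s,E_{ij}(s)\}
\leq\mathsf H(W_j\mid\F_{i-1})-\mathsf H(W_j\mid\F_i)+2\sum_{s\in\mathcal S'}p_s\Pp\{E_{ij}(s)\}.
\]
For fixed $j$, the entropy differences telescope to at most $H$. On $E_{ij}(s)$ we have $\|\xi_i+\cdots+\xi_j\|\geq(\Lambda-1)p_s(j-i+1)$. Lemma~\ref{lem:steep} thus gives
\[
\sum_{s\in\mathcal S'}T_s\leq NH+\frac{2C_0}{(\Lambda-1)^2}\sum_{s\in\mathcal S'}\frac{\Xi_s}{p_s}.
\]
Choose $\Lambda$ with $8C_0(\Lambda+5)\leq(\Lambda-1)^2$ and sum \eqref{eq:stratum} over $\mathcal S'$. The terms in $\Xi_s$ have a nonpositive total, so
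\[
v\mathcal B_N\leq2\Lambda+3+2(\Lambda+5)H .
\]
Since $v\geq1/2$, this proves \eqref{eq:memory}.

\medskip
\noindent\textit{Step 4: marginal procedures.}
Given $\F_{(n-t)_+}$, the margins at time $n$ are determined by the $R$ arm-by-level count tables of the last $\min(n,t)$ subjects. Each table has at most $k=(K+1)L$ cells, and hence at most $\binom{t+k}{k}\leq(e+et/k)^k$ possible values. This proves \eqref{eq:entropy}.\qed

\section{Proof of Theorem~\ref{thm:code}}

We first work within one level of the first factor, where only the differences between the arm sizes are recorded. In the next lemma, $\bm D_n$ and $\bm p$ refer to $q$ types of subjects.

\begin{lemma}[Arm sizes as a code]\label{lem:code}
Suppose the subjects have independent types in $\{1,\ldots,q\}$ with probabilities $p_s>0$, and that $q=1$ or $K+1\geq4q+4$. There is an assignment rule, allowed to use the whole history, under which $\bm D_n$ is a fixed function of $\sum_s\bm D_n(s)$ and the return time of $\bm D_n$ to $\bm0$ has an exponential moment.
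\end{lemma}

\begin{proof}
For $q=1$, assign the arms cyclically. Suppose $q\geq2$.

\medskip
\noindent\textit{Step 1: the rule.}
Divide the arms into four blocks of at least $q+1$ arms each. Number the arms of a block of size $m$ by $0,\ldots,m-1$. Arm $0$ is its \emph{clock}, and arm $s\in\{1,\ldots,q\}$ is its \emph{store} for type $s$. The \emph{composition} of an arm is its vector of type counts. A block is \emph{at rest} with \emph{surplus} $\bm z\in\mathbb Z^q$ if store $s$ has the clock's composition plus $z_s\bm e_s$ and every other arm has the clock's composition. The surplus of a block known to be at rest can be read from differences of arm sizes.

Blocks 1 and 2 form the first pair, and blocks 3 and 4 the second. To \emph{deposit} a type-$s$ subject in a pair at rest is to assign the subject to store $s$ of the block with the smaller $z_s$, using the earlier block in a tie.

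Fix quota vectors $\bm Q_1,\ldots,\bm Q_q\in\mathbb Z^q$ with distinct totals $|\bm Q_j|$, whose entries are multiples of $q$ and at least $2q$. To \emph{call for} a subject means to use the next arrival of the stated type. A block of size $m$ is \emph{filled} with quota $\bm Q_j$ as follows.
\begin{enumerate}[label=(\arabic*),nosep]
\item Call for one subject of type 1 for the clock.
\item Run stages $k=1,\ldots,m-1$. Stage $k$ calls, simultaneously for all $s$, for $Q_{js}$ subjects of type $s$ for arm $s+k\bmod m$, and ends when all have arrived. The call for type 1 at the clock is reduced by two.
\item Call for one more subject of type 1 for the clock.
\end{enumerate}
Every arm gains $\bm Q_j$, except that store $s$ gains no subject of type $s$. The block thus ends at rest, with its surplus reduced by $\bm Q_j$. Each arm receives its types in an order determined by $j$, and the clock receives the first and last subjects.

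The rule performs a sequence of \emph{actions} of two kinds.
\begin{itemize}[nosep]
\item A \emph{pause}, indexed by a set of types, deposits the next subject in the first pair if the type is in the set, and in the second pair otherwise.
\item \emph{Round} $j$ serves the first pair and then the second. To serve a pair, first call for the fewest subjects whose deposit makes its two surpluses equal, with $z_1\equiv j\pmod q$. Then fill its two blocks in order with quota $\bm Q_j$. While one pair is being served, every subject not called for is deposited in the other pair.
\end{itemize}
Between actions, all blocks are at rest and the four clocks have the same composition. In each pair, every entry of the earlier surplus exceeds that of the later one by $0$ or $1$. Consequently, the initial calls of a service involve fewer than $2q$ subjects of each type. Also, between actions $\bm D_n$ is determined by the total surpluses $(\bm y,\bm y')\in\mathbb Z^{2q}$ of the two pairs, and it vanishes when they do.

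\medskip
\noindent\textit{Step 2: decoding.}
Let $\bm\nu$ be the common composition of the clocks at the end of the last completed round, initially zero. Let $t_b$ count the subjects received by clock $b$ since then. The differences $d_b=t_b-t_4$, $b=1,2,3$, are determined by $\sum_s\bm D_n(s)$. If all vanish, every block is at rest with clock composition $\bm\nu$. Otherwise some round $j$ is in progress, and exactly one of three cases holds.
\begin{itemize}[nosep]
\item If $d_1>0=d_2$, block 1 has been started and block 2 has not. The surplus of block 2 shows $j$ through $z_1\bmod q$.
\item If $d_2>0$ and $d_3<d_1$, block 2 has been started and block 3 is unfinished. Then $d_1=|\bm Q_j|$ shows $j$.
\item If $d_1=d_2=d_3>0$, block 3 is finished and block 4 is not. The surplus of block 3 shows $j$, because $q$ divides $Q_{j1}$.
\end{itemize}
We have $t_4=0$ in the first two cases and $t_4=|\bm Q_j|-d_1$ in the third. Thus $j$ and all $t_b$ are known, and so is the size of every arm minus $|\bm\nu|$.

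A block with $t_b=0$ or $t_b=|\bm Q_j|$ is at rest, with clock composition $\bm\nu$ or $\bm\nu+\bm Q_j$. Its compositions are therefore known relative to $\bm\nu$. At most one block is being filled. Its surplus $\bm z$ before the filling is recovered from its partner, which is at rest with surplus $\bm z$ or $\bm z-\bm Q_j$. The arm sizes then show how many subjects each of its arms has received during the filling, and these numbers determine the types. All compositions are now known up to the common vector $\bm\nu$, which determines $\bm D_n$.

\medskip
\noindent\textit{Step 3: stability.}
For $\eta\in(0,1)$ put $\bm r_j=(1-\eta)\bm p+\eta\bm e_j$, and choose admissible quotas $\bm Q_j=T\bm r_j+O(1)$ as $T\to\infty$. The duration of a stage is a maximum of $q$ negative binomial variables. Its mean is $T\theta_j+o(T)$, where $\theta_j=\max_sr_{js}/p_s=1-\eta+\eta/p_j$. All other calls have bounded mean duration.

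A pair with $m$ arms in total has $m-2$ stages. By Wald's identity, its service deposits on average $(m-2)T(\theta_j\bm p-\bm r_j)+o(T)$ in the other pair. The mean change of the other pair's total surplus over round $j$, divided by $T$, therefore tends to
\[
(m-2)\eta(\bm p/p_j-\bm e_j)-2\bm r_j,
\]
uniformly in the starting state. Denote these limits for the two pairs by $\bm\alpha_j$ and $\bm\alpha_j'$. They satisfy
\[
\bm\alpha_j+\bm\alpha_j'=-c_j\bm p-(K+1)\eta\bm e_j,
\qquad c_j=4(1-\eta)-(K-3)\eta/p_j .
\]
Fix $\eta$ so small that all $c_j$ are positive and all entries of $\bm\alpha_j$ and $\bm\alpha_j'$ are negative.

Let $(\bm y,\bm y')\neq\bm0$ be a real vector, and let $\bm w=\min(\bm y,\bm y')$ coordinatewise. If $\bm p^T\bm w<0$, use the pause indexed by $\{s:y_s\leq y_s'\}$. Its mean increment has inner product $\bm p^T\bm w<0$ with $(\bm y,\bm y')$. If $\bm p^T\bm w\geq0$, choose $j$ maximizing $w_j$. Then
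\[
\bm\alpha_j^T\bm y+\bm\alpha_j'^T\bm y'\leq-c_j\bm p^T\bm w-(K+1)\eta w_j\leq0 .
\]
Equality throughout would force $\bm y=\bm y'=\bm w=\bm0$. By compactness of the unit sphere, for a fixed large $T$ there is $c>0$ such that, at every state, some action has a mean increment whose inner product with the state is at most $-c\|(\bm y,\bm y')\|$.

Take such an action with probability $1-\eta'$ and a uniformly chosen action otherwise. For small $\eta'>0$, condition (b) of Lemma~\ref{lem:drift} holds. Condition (a) holds because an action makes a bounded number of calls. For (c), note that with positive probability every arrival in a round is one that is called for. Such a round lowers every coordinate of $(\bm y,\bm y')$. After enough of them all coordinates are negative, and pauses can then raise each one exactly to zero. Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
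\textit{Step 1: removing the dependence on history.}
In the setting of Lemma~\ref{lem:code}, let $\mathcal C$ be the set of attainable values of $\bm D_n$. Choose $\theta>1$ such that $\E\theta^{\sigma^+}<\infty$, where $\sigma^+$ is the return time in that lemma. For $\bm x\in\mathcal C$, let $V(\bm x)$ be the infimum of $\E\theta^\sigma$ over all rules that start at $\bm x$ and stay in $\mathcal C$ up to the hitting time $\sigma\geq0$ of $\bm0$. Set $V=\infty$ outside $\mathcal C$. Conditioning on the first subject and assignment gives
\[
\theta\sum_sp_s\min_aV\{\bm x+\bm g(s,a)\}\leq
\begin{cases}V(\bm x),&\bm x\neq\bm0,\\ \E\theta^{\sigma^+},&\bm x=\bm0.\end{cases}
\]
Assign each subject to the first arm attaining the minimum. Started at $\bm0$, this rule stays in $\{V<\infty\}\subset\mathcal C$. It depends only on the subject's type and the current $\bm x\in\mathcal C$. By Lemma~\ref{lem:code}, it therefore depends only on the type and $\sum_s\bm x(s)$. Each step has norm at most one, so $V(\bm x)\geq\theta^{\|\bm x\|}$. The displayed inequality also implies that $\bm0$ is reached from every state with $V<\infty$.

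\medskip
\noindent\textit{Step 2: combining the levels.}
Within each level $l$ of the first factor, partition the $J/L$ strata into $q$ nonempty classes. Apply Step 1 separately at each level, with the classes as types. This defines a marginal procedure, with arbitrary assignments at margins that are never attained.

Let $U_n$ be the sum over the levels of their functions $V$ at time $n$. Every level has positive probability, so
\[
\E(U_n\mid\F_{n-1})\leq\lambda U_{n-1}+b
\]
for some $\lambda<1$ and $b<\infty$. Hence $\sup_n\E U_n<\infty$, and the class imbalances have a bounded exponential moment. They form an irreducible chain on their attainable set, on which $U$ has finite sublevel sets. For such a chain, the last inequality implies that return times have an exponential moment \citep[Chapter~15]{mt}. If $K+1\geq4J/L+4$, the classes are the strata, and the second assertion follows.

In general, let stratum $s$ belong to class $c$ and put $w_s=\Pp(Z_i=s\mid Z_i\in c)$. Then
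\[
\bm D_N(s)=\sum_{i\leq N}(\bm e_{A_i}-\bm\pi)\{\ind(Z_i=s)-w_s\ind(Z_i\in c)\}+w_s\sum_{s'\in c}\bm D_N(s').
\]
The last term is bounded in $L^2$. The class sequence determines the assignments, and given that sequence the first sum has independent centered terms. Its mean squared norm is $Np_sv(1-w_s)$. Thus $\rho_N(s)\to1-w_s$ and $\mathcal B_N\to\sum_sw_s=qL$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:threshold} and~\ref{cor:rmst} and Proposition~\ref{prop:unbounded}}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Here $t=J$ and the right side of \eqref{eq:entropy} exceeds one, so $\mathcal B_N\leq\gamma J$ for every $N$. The lower bound follows from Theorem~\ref{thm:code} and $\max(1,\lfloor(K-3)/4\rfloor)\geq(K+1)/11$. Since $J/L\geq2$, the condition $\kappa\geq6$ implies $K+1\geq4J/L+4$. Finally, strong balance requires $\gamma\geq1$, which fails when $\kappa\leq c/(R\log R)$ and $c$ is small.
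\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rmst}]
Let $(\varrho_i,\bm\zeta_i)$ be the independent copies of $(\varrho,\bm\zeta)$ given by successive excursions, and let $k$ be the first index with $\varrho_1+\cdots+\varrho_k>N$. Wald's identity gives $\E\|\sum_{i\leq k}\bm\zeta_i\|^2=\E(k)\E\|\bm\zeta\|^2$, and $\E(k)/N\to1/\E(\varrho)$. This sum differs from $\bm D_N$ in norm by at most $\max_{i\leq N+1}\varrho_i$, whose second moment is $o(N)$. By \eqref{eq:renewal} and $\mathcal B_N\leq\gamma J$,
\[
\tr\bm\Omega_D=\lim_NN^{-1}\E\|\bm D_N\|^2\geq\limsup_N\frac vJ\sum_s\rho_N(s)\geq v(1-\gamma).
\]
Let the two RMSTs differ by $2d$, and index the models by $\bm\epsilon\in\{-1,1\}^J$. Without censoring, $\widehat\mu_a(\tau)$ is a sample mean, so $m_a(s)=d(\epsilon_s-\bar\epsilon)$. The average of $\bm m_a\bm m_a^T$ over the models is $d^2(\bm I-\bm1\bm1^T/J)$. Because $\bm\Omega_{D,aa}\bm1=\bm0$, the average of $\sum_a\Delta_a$ is $\pi^{-2}d^2\tr\bm\Omega_D$. That of $\sum_a\Delta_a^{\mathrm{SR}}$ is $\pi^{-2}d^2v(1-1/J)$. This proves the first claim. The second follows because $\sum_a\Delta_a^{\mathrm{SR}}$ vanishes only in the two constant models, where $\sum_a\Delta_a$ also vanishes.
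\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
We use an extreme-point argument familiar from balancing games \citep{barany}. If the claim fails, the Markov chain $\bm D_n$ has finitely many attainable states, and hence a closed communicating class $\mathcal C$. Two distinct points $\bm x,\bm x'\in\mathcal C$ cannot have the same margins. Otherwise a sequence of strata and assignments leading from $\bm x$ to $\bm x'$ could be repeated, reaching $\bm x+k(\bm x'-\bm x)$ for every $k$.

Call a set \emph{closed for $s$} if, for each of its points $\bm x$, it contains some $\bm x+\bm g(s,a)$. We claim that a nonempty finite set that is closed for all $s\in\mathcal A$ contains a cube
\[
\Bigl\{\bm x+\sum_{s\in\mathcal A'}\bm g(s,0):\mathcal A'\subset\mathcal A\Bigr\}.
\]
Indeed, fix $s\in\mathcal A$ and consider the points minimizing the coordinate for arm $0$ and stratum $s$. They form a set that is closed for the other strata of $\mathcal A$, and by induction it contains a cube for those strata. From these points the move for $s$ must be $\bm g(s,0)$, since every other move lowers the minimized coordinate. This completes the cube.

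Apply the claim to $\mathcal C$ and four strata $s^{00},s^{01},s^{10},s^{11}$ forming a $2\times2$ subtable. The distinct points $\bm x+\bm g(s^{00},0)+\bm g(s^{11},0)$ and $\bm x+\bm g(s^{01},0)+\bm g(s^{10},0)$ have the same margins, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:binary}}

A \emph{cycle} runs from one level state to the next. At the ends of cycles we record $y_a(s)=u(s)\widetilde D_a(s)$. This is an injective linear function of the margins, and $\sum_sy_a(s)=0$. We realize $\chi^\varepsilon$ by overriding each assignment of $\chi^0$, with probability $\varepsilon$, by a uniform one. We verify the conditions of Lemma~\ref{lem:drift} uniformly over small $\varepsilon\geq0$.

\medskip
\noindent\textit{Step 1: cycle lengths and accessibility.}
Let $\varepsilon\leq1/2$. From a split state, at most $K$ subjects with $u=1$ and no override lead to a level state. From a state that is neither level nor split, such subjects can raise the residues one at a time towards that of arm $0$, so at most $3K$ of them lead to a level or split state. These paths have probability bounded below. Cycle lengths therefore have uniformly geometric tails, which gives (a).

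At a level state, the numbers $k_a(s)=k-\widetilde D_a(s)+\widetilde D_0(s)$ are positive integers for a large integer $k$, and $\sum_su(s)k_a(s)=0$. Give each arm $a$ exactly $k_a(s)$ subjects of stratum $s$, in consecutive pairs with opposite values of $u$. The first member of a pair goes to arm $a$ with positive probability. The rule $\chi^0$ sends the second to the same arm, and the state is level again. At the end $\bm y=\bm0$, which gives (c).

\medskip
\noindent\textit{Step 2: the mean increment under $\chi^0$.}
During a cycle, the changes in $I_0,\ldots,I_K$ since its start differ by at most one, and at its end they all vanish. Hence $\bm D$ and $\widetilde{\bm D}$ have the same increment over a cycle.

Suppose the first subject has stratum $s$ and receives arm $a$. Condition also on the later strata. They determine the length of the cycle and the number $j$ of upper arms at each time. Within the cycle, the conditional mean change in $I_a$ is
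\[
\psi=\Pp(a\text{ is upper})-j\pi .
\]
A further subject with $u=1$ changes $\psi$ by
\[
\frac{1-j\pi-\psi}{K+1-j}-\pi=-\frac{\psi}{K+1-j},
\]
and one with $u=-1$ changes it by $-(j\pi+\psi)/j+\pi=-\psi/j$. Thus $\psi$ moves monotonically from $u(s)v$ to $0$, and the second subject, whatever the stratum, moves it strictly.

Let $P(s,s')$ be the expected fraction of this movement due to subjects of stratum $s'$. Then $\bm P$ is a stochastic matrix with positive entries, and it does not depend on $\bm y$ or $a$. A subject of stratum $s'$ changes $I_a$ and $u(s')D_a(s')$ by the same amount. The other arms are exchangeable, and increments sum to zero over the arms. Given $(s,a)$, the mean increment of $\bm y(s')$ is therefore
\[
u(s)(\bm e_a-\bm\pi)\{\ind(s=s')-P(s,s')\}.
\]
By part (a) of the rule, $u(s)(\bm e_a-\bm\pi)$ has mean $-\pi\bm y(s)/(1+\|\bm y\|_\infty)$ given $s$. The row vector $\bm y_a=\{y_a(s)\}_s$ thus has mean increment
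\begin{equation}\label{eq:generator}
\frac{\pi}{1+\|\bm y\|_\infty}\,\bm y_a\bm\Gamma,
\qquad\bm\Gamma=\operatorname{diag}(\bm p)(\bm P-\bm I).
\end{equation}

\noindent\textit{Step 3: negative drift.}
The matrix $\bm\Gamma$ is an irreducible Markov generator. Let $\bm\nu$ be its invariant law, and use the inner product $\langle\bm y,\bm y'\rangle=\sum_{a,s}y_a(s)y_a'(s)/\nu_s$. With $f(s)=y_a(s)/\nu_s$,
\[
\sum_sf(s)(\bm y_a\bm\Gamma)(s)=-\frac12\sum_{s\neq s'}\nu_s\Gamma(s,s')\{f(s)-f(s')\}^2 .
\]
This form is negative definite on $\{\sum_sy_a(s)=0\}$, so \eqref{eq:generator} gives (b) for $\varepsilon=0$.

For $\varepsilon>0$, couple a cycle with one under $\chi^0$ until the first override, which occurs with probability $O(\varepsilon)$. By Step 1 and the Cauchy--Schwarz inequality, the mean increments differ by $O(\sqrt\varepsilon)$ uniformly in $\bm y$. Condition (b) therefore persists. Lemma~\ref{lem:drift} now gives $c,\varepsilon_0>0$ such that
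\begin{equation}\label{eq:uniform}
\sup_{0\leq\varepsilon\leq\varepsilon_0}\E e^{c\varrho}<\infty .
\end{equation}

\noindent\textit{Step 4: conclusion.}
Starting from $\bm D_0=\bm0$ and without overrides, every level state has all $I_a=0$, so $\bm D=\widetilde{\bm D}$ there. Hence $\bm\zeta=\bm0$ on every excursion without an override. Under $\chi^0$, the norm of $\bm D_N$ is thus at most the time since the last visit of the margins to $\bm0$. That time equals $k$ with probability at most $\Pp(\varrho>k)$, so \eqref{eq:uniform} gives strong balance.

For $0<\varepsilon\leq\varepsilon_0$, condition (i) holds with $\delta=\varepsilon\pi$, and (ii) follows from \eqref{eq:uniform}. By symmetry among the arms, $\bm\zeta$ has conditional mean zero given $(\varrho,Z_1,\ldots,Z_\varrho)$. It is therefore centered and uncorrelated with the centered stratum counts of the excursion. The central limit theorem for sums over independent excursions \citep[Chapter~17]{mt} gives (iii). Finally, an excursion contains an override with probability at most $\varepsilon\E(\varrho)$, and $\|\bm\zeta\|\leq\varrho$. By \eqref{eq:renewal} and \eqref{eq:uniform},
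\[
\tr\bm\Omega_D\leq\E\|\bm\zeta\|^2\leq\{\varepsilon\,\E(\varrho)\,\E(\varrho^4)\}^{1/2}=O(\sqrt\varepsilon).
\]
This completes the proof.\qed

\end{document}
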